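# Learning to Schedule without Knowing the Class Sizes: A Tight Cube-Root Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bayesian scheduling problem of Marbán, Rutten, and Vredeveld with $m$ independent job classes. One machine processes the jobs non-preemptively, the processing times are exponential with a gamma prior on the rate of each class, and the expected total completion time is to be minimized. Their policies SEPT and ℓ-SEPT are *size-oblivious*: they never use the number of jobs in a class. We determine, asymptotically in $m$, how far such policies can be improved.

No size-oblivious policy, even a randomized one, has a performance guarantee below $(\gamma-o(1))m^{1/3}$, where $\gamma\approx0.377$ is an explicit constant. A randomized variant of ℓ-SEPT attains $(\gamma+o(1))m^{1/3}$. For deterministic priority policies, the best guarantee is $(1+o(1))(m/3)^{1/3}$. Finally, a simple deterministic size-oblivious policy has guarantee $O(m^{1/3})$ for arbitrary independent priors and arbitrary processing time distributions with finite prior means.

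## 1 Introduction

When the distributions of the processing times are known, the Shortest Expected Processing Time policy (SEPT) minimizes the expected total completion time on one machine [8]. Marbán, Rutten, and Vredeveld [6] asked what remains of this when the distributions must be learned while the jobs are processed. For two job classes, they showed that SEPT and its adaptive version ℓ-SEPT have a tight performance guarantee of 2. For $m$ classes, they announced a guarantee of $m$ for both policies, tight for SEPT. They also announced a lower bound of $1+\sqrt{m-1}$ for ℓ-SEPT, which they conjectured to be tight.

Both policies decide on the basis of beliefs about processing times alone. They can therefore be run when each class is a queue of which only the first job is visible. The same holds for many refinements, such as posterior sampling or ranking the classes by a posterior quantile. We ask how good any policy of this kind can be.

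**Problem definition.** Class $J_i$, $i=1,\dots,m$, contains $n_i\ge1$ jobs. All jobs are available at time zero and are processed without preemption. Each class has an unobserved parameter $\Theta_i$ with a known prior. Given $\Theta_i$, its processing times $X_{i1},X_{i2},\dots$ are nonnegative and i.i.d. with mean $T_i$. Different classes are independent, and $\mu_i=\mathbf E[T_i]$ is positive and finite. We call this the *general model*.

In the *gamma model* of [6], the $X_{ik}$ are exponential with rate $\Theta_i$, and $\Theta_i$ is gamma distributed with rate $\omega_i>0$ and shape $\alpha_i>1$.

Let $\mathbf E[\Pi]$ be the expected total completion time of a policy $\Pi$. Let $\mathrm{OPT}$ be its infimum over non-anticipatory policies that know the priors and $\boldsymbol n=(n_1,\dots,n_m)$. A policy has *performance guarantee* $\rho$ if $\mathbf E[\Pi]\le\rho\,\mathrm{OPT}$ on every instance with $m$ classes.

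A policy is *size-oblivious* if it is not given $\boldsymbol n$ and learns $n_i$ only when $J_i$ becomes empty. It may use $m$, all priors, all past observations, and randomization.

**Related work.** Optimal policies for Bayesian single machine scheduling were studied by Burnetas and Katehakis [2] and by Hamada and Glazebrook [3]. These policies use the numbers of remaining jobs. Merlis et al. [7] consider exponential job types without priors. They obtain excess cost of lower order than the optimum when each type has a large, known number of jobs.

The information constraint closest to ours appears in Lassota et al. [5], where chains of weighted jobs are revealed one job at a time. By hiding one valuable job behind one of many identical jobs, they obtain a lower bound linear in the number of chains. Knowing the total weight of each chain permits a constant ratio; see also Jäger and Warode [4].

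Our lower bounds use the same hiding idea. Here, however, the hidden jobs have the same distribution as the visible ones, so hiding many jobs is also expensive for the optimum. This trade-off produces the cube root. We are not aware of an earlier lower bound for all size-oblivious policies in the Bayesian model, or of such a policy with guarantee $o(\sqrt m)$.

**Our results.** Define

$$I(\lambda)=\int_0^1x^{1/4}\sqrt{1+\lambda-x}\,dx,\qquad \gamma^3=\max_{\lambda>0}\frac{\lambda}{27\,I(\lambda)^4}.\tag{1}$$

The maximum exists because the quotient is continuous and tends to zero at both ends. Numerically, it is attained near $\lambda=0.4$, and $\gamma\approx0.377$.

Our main result is that, in the gamma model, the best guarantee of a size-oblivious policy is $(\gamma+o(1))m^{1/3}$ as $m\to\infty$ (Theorems 2 and 5). Among deterministic priority policies, which include SEPT and ℓ-SEPT, the best guarantee is $(1+o(1))(m/3)^{1/3}$ (Theorems 1 and 4). It is attained by one change to ℓ-SEPT: divide the prior mean of each unopened class by $\sqrt m$.

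In the general model, a deterministic policy that does not even use $m$ has guarantee $1+9(m/2)^{1/3}$ (Theorem 3). Thus the exponent $1/3$ is optimal there as well. Section 3 contains the upper bounds and Section 4 the lower bounds.

## 2 Preliminaries and Scheduling Policies

Unless stated otherwise, this section concerns the general model. Integrals without limits are over $(0,\infty)$, and $\|\cdot\|$ is the norm of $L^2(0,\infty)$.

### 2.1 Bayesian Methodology

Write $(i,k)$ for the $k$th job processed in $J_i$, and let

$$\mu_{ik}=\mathbf E[X_{ik}\mid X_{i1},\dots,X_{i,k-1}]=\mathbf E[T_i\mid X_{i1},\dots,X_{i,k-1}].$$

For each $i$, this is a nonnegative martingale starting at $\mu_{i1}=\mu_i$. In the gamma model, the posterior before job $(i,k)$ is gamma with parameters $\omega'=\omega_i+\sum_{l<k}X_{il}$ and $\alpha'=\alpha_i+k-1$, and $\mu_{ik}=\omega'/(\alpha'-1)$.

Idle time reveals nothing, so we assume that policies do not idle. Write $(i,k)\preceq(j,l)$ if the first job precedes or equals the second. This event is determined by $X_{i1},\dots,X_{i,k-1}$, the other classes, and the random choices of the policy. Hence

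$$\mathbf E[\Pi]=\sum_{(i,k),(j,l)}\mathbf E\big[\mu_{ik}\,\mathbb 1\{(i,k)\preceq(j,l)\}\big].\tag{2}$$

Conditioning also on $\Theta_i$ shows that (2) holds with $T_i$ in place of $\mu_{ik}$. Under every policy, the terms with $i=j$ sum to $\sum_i n_i(n_i+1)\mu_i/2$. We call this the *within-class cost*.

### 2.2 Bayesian Scheduling Policies

A class is *opened* when its first job starts. A *deterministic priority policy* assigns to each job $(i,k)$ a number $\pi_{ik}$. This number may depend on $i$, $k$, all priors, and $X_{i1},\dots,X_{i,k-1}$, but not on $\boldsymbol n$. Among the next jobs of the nonempty classes, the policy starts one with smallest number. Ties follow a fixed order of the classes, independent of $\boldsymbol n$. SEPT has $\pi_{ik}=\mu_i$, and ℓ-SEPT has $\pi_{ik}=\mu_{ik}$.

If $i\ne j$, then

$$(i,k)\preceq(j,l)\quad\Longrightarrow\quad\pi_{ik}\le\max_{l'\le l}\pi_{jl'},\tag{3}$$

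because $(i,k)$ was preferred to some $(j,l')$ with $l'\le l$. Such running maxima are standard in the analysis of index policies [11].

The next example illustrates the cost of not knowing $\boldsymbol n$. Section 4 makes the argument precise.

*Example 1.* Give all classes the same gamma prior, with $\mu_i=1$ and shape very close to 1. After one observation, a class almost always turns out to have negligible processing times. Let $m^{2/3}$ randomly chosen classes contain $m^{2/3}$ jobs each, and let the others contain one job. Opening the large classes first costs about $3m^2/2$. Under a size-oblivious policy, a large class waits on average for about $m/2$ other classes to be opened. This costs about $m^{7/3}/2$.

### 2.3 Bounds on Scheduling Policies

Our first bound extends Lemma 2 of [6].

**Lemma 1.** *For every instance,*

$$\mathrm{OPT}\ge\Lambda(\boldsymbol n):=\sum_i\frac{n_i(n_i+1)}2\mu_i+\sum_{i<j}\min\{n_i\mu_j,n_j\mu_i\}.$$

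*In particular, $D:=\sum_i n_i^2\mu_i\le2\,\mathrm{OPT}$.*

*Proof.* If $J_i$ is opened before $J_j$, then $(i,1)$ precedes all $n_j$ jobs of $J_j$. Apply (2). ∎

For $\boldsymbol y\in\mathbb R_{\ge0}^m$, define

$$H(\boldsymbol y)=\frac12\sum_{i,j}\min\{y_i\mu_j,y_j\mu_i\},\qquad Y_{\boldsymbol y}(t)=\sum_{i:\mu_i>t}y_i,\qquad\Gamma(\boldsymbol y)=\frac13\int(2Y_{\boldsymbol y})^{3/2}.$$

The function $\Gamma$ is convex. For an order $\sigma$ of the classes, let $S_j^\sigma$ be the sum of the prior means up to and including that of $J_j$. Smith's rule [10], which orders by nondecreasing $\mu_j/y_j$, gives

$$H(\boldsymbol y)=\min_\sigma\sum_jy_j\,(S^\sigma_j-\mu_j/2).\tag{4}$$

**Lemma 2.** *For every instance, $\Lambda(\boldsymbol n)\ge H(\mathbf 1)+\Gamma(\boldsymbol n-\mathbf 1)$.*

*Proof.* Put $\boldsymbol y=\boldsymbol n-\mathbf 1$. We have $n_i(n_i+1)\ge y_i^2+y_i+1$ and $\min\{n_i\mu_j,n_j\mu_i\}\ge(1+\min\{y_i,y_j\})\min\{\mu_i,\mu_j\}$. With $k(s,t)=|\{i:y_i>s,\ \mu_i>t\}|$, it follows that

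$$\Lambda(\boldsymbol n)-H(\mathbf 1)\ge\frac12\sum_iy_i^2\mu_i+\frac12\sum_{i,j}\min\{y_i,y_j\}\min\{\mu_i,\mu_j\}=\iint\Big(sk+\frac{k^2}2\Big)\,ds\,dt.$$

Fix $t$ and let $g=\sqrt{2Y_{\boldsymbol y}(t)}$. Then $sk+k^2/2\ge gk-((g-s)^+)^2/2$ and $\int k\,ds=g^2/2$. The inner integral is therefore at least $g^3/2-g^3/6=g^3/3$. ∎

Finally, let $V_{ik}=\sum_{l\le k}\mu_{il}$, and define the following sums over all jobs:

$$B(t)=\sum_{(i,k)}\mathbf{Pr}[\mu_{ik}>t],\qquad N(t)=\sum_{(i,k)}\mathbf{Pr}[T_i>t],\qquad A(t)=\sum_{(i,k)}\mathbf{Pr}[V_{ik}/n_i>t].$$

**Lemma 3.** *Each of $\|B\|^2$, $\|N\|^2$, and $\|A\|^2$ is at most $2\,\mathrm{OPT}$.*

*Proof.* For any order of the jobs and any numbers $z_a\ge0$,

$$\sum_{a\preceq b}z_a\ge\frac12\sum_{a,b}\min\{z_a,z_b\}=\frac12\int|\{a:z_a>t\}|^2\,dt.$$

Use the order produced by a policy $\Pi$. For $z_{ik}=\mu_{ik}$ or $z_{ik}=T_i$, the left side has expectation $\mathbf E[\Pi]$. For $z_{ik}=V_{ik}/n_i$, its expectation is at most $\mathbf E[\Pi]$, because $\sum_{k\le r}V_{ik}/n_i\le\sum_{k\le r}\mu_{ik}$ for all $r\le n_i$. Jensen's inequality on the right side completes the proof. ∎

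## 3 Upper Bounds on Performance Guarantees

We first treat the gamma model, where it suffices to change when the classes are opened. We then turn to the general model.

### 3.1 Discounting Unopened Classes

Given positive keys $\kappa_1,\dots,\kappa_m$ and $K>0$, *discounted ℓ-SEPT* is the priority policy with

$$\pi_{j1}=\kappa_j/K,\qquad\pi_{jk}=\mu_{jk}\quad(k\ge2).$$

It opens the classes in order of their keys. Let $d_j$ be the total prior mean of the classes opened before $J_j$, and let $W(x)=\sum_{i:\mu_i\le x}\mu_i$.

The next lemma separates the cost of the opening order from all other costs. Its $\sqrt K$ term parallels the square-root loss of Smith's rule under distorted processing times [1].

**Lemma 4.** *In the gamma model, suppose that $\kappa_j\le\mu_j$ for all $j$ and that $\sum_{i:\kappa_i\le x}\mu_i\le\beta W(x)$ for all $x$. Then discounted ℓ-SEPT satisfies*

$$\mathbf E[\Pi]\le\sum_j(n_j-1)d_j+\Big(9+2\beta+8\beta\sqrt K+2\sqrt{m/K}\Big)\mathrm{OPT}.$$

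*Proof.* Let $M_{jl}=\max_{2\le k\le l}\mu_{jk}$, with $M_{j1}=0$, and let $Q(t)=\sum_{(j,l)}\mathbf{Pr}[M_{jl}>t]$.

Suppose that $k\ge2$ is the first such index with $\mu_{jk}>t$. The posterior shape $\alpha'$ then exceeds 2, so the posterior mean of $\Theta_j$ is $\alpha'/((\alpha'-1)\mu_{jk})<2/t$. By Markov's inequality, $T_j=1/\Theta_j$ exceeds $t/4$ with conditional probability at least $1/2$. Thus $Q(t)\le2N(t/4)$, and Lemma 3 gives

$$\|B\|\,\|Q\|\le4\|B\|\,\|N\|\le8\,\mathrm{OPT}.$$

Put $\Phi(x)=\int_0^xB=\sum_{(i,k)}\mathbf E[\min\{\mu_{ik},x\}]$. Then $W(x)\le\Phi(x)\le\sqrt x\,\|B\|$.

The within-class cost is at most $\mathrm{OPT}$. We split the remaining terms of (2) into three groups.

*Terms with $k\ge2$.* By (3), these require $\mu_{ik}\le\max\{\mu_j/K,M_{jl}\}$. Since the classes are independent, they sum to at most

$$\sum_jn_j\Phi(\mu_j/K)+\sum_{(j,l)}\mathbf E[\Phi(M_{jl})]\le\|B\|\sqrt{mD/K}+\int BQ\le\big(2\sqrt{m/K}+8\big)\mathrm{OPT}.$$

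*Terms with $k=1$ and $J_i$ opened after $J_j$.* Here $(i,1)$ was preferred to some $(j,l')$ with $2\le l'\le l$, so $\kappa_i\le KM_{jl}$. These terms sum to at most

$$\beta\sum_{(j,l)}\mathbf E[\Phi(KM_{jl})]=\beta\int KB(Kt)Q(t)\,dt\le8\beta\sqrt K\,\mathrm{OPT}.$$

*Terms with $k=1$ and $J_i$ opened before $J_j$.* These sum to $\sum_jn_jd_j$. Moreover,

$$\sum_jd_j\le\beta\sum_jW(\mu_j)\le2\beta H(\mathbf 1)\le2\beta\,\mathrm{OPT}.$$

Adding the bounds proves the lemma. ∎

**Theorem 1.** *In the gamma model, discounted ℓ-SEPT with $\kappa_j=\mu_j$ and $K=\sqrt m$ has performance guarantee $(m/3)^{1/3}+10m^{1/4}+11$.*

*Proof.* Let $\rho=(m/3)^{1/3}$, $Y=Y_{\boldsymbol n-\mathbf 1}$, and $b(t)=|\{i:\mu_i>t\}|\le m$. Then $d_j\le\int_0^{\mu_j}b$ and $\int b^2=2H(\mathbf 1)$. Young's inequality $Yg\le(2Y)^{3/2}/3+g^3/6$, with $g=b/\rho$, yields

$$\sum_j(n_j-1)d_j\le\int Yb\le\rho\Big(\Gamma(\boldsymbol n-\mathbf 1)+\int\frac{b^3}{2m}\Big)\le\rho\big(\Gamma(\boldsymbol n-\mathbf 1)+H(\mathbf 1)\big).$$

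By Lemmas 1 and 2, this is at most $\rho\,\mathrm{OPT}$. Apply Lemma 4 with $\beta=1$. ∎

### 3.2 Randomizing the Opening Order

The constant $\gamma$ enters through the following inequality.

**Lemma 5.** *For all $\boldsymbol y\ge\mathbf 0$, we have $H(\boldsymbol y)\le\gamma m^{1/3}\big(H(\mathbf 1)+\Gamma(\boldsymbol y)\big)$.*

*Proof.* Assume $\boldsymbol y\ne\mathbf 0$. By relabeling and scaling, let $\mu_1\ge\dots\ge\mu_m$ and $\sum_i\mu_i=1$. Divide $[0,1]$ into consecutive intervals of lengths $\mu_1,\dots,\mu_m$, and let $\mu(x)=\mu_i$ on the $i$th interval.

Let $Z_0$ be the continuous function with $Z_0(0)=0$ and slope $y_i/\mu_i$ on the $i$th interval, and let $Z$ be its greatest convex minorant. Then $Z$ is nonnegative, nondecreasing, and piecewise linear. Its linear pieces are unions of class intervals, which we call *blocks*, and $Z=Z_0$ at their endpoints.

Order the blocks from right to left, and order the classes within each block uniformly at random. For a class in the block $[u,v]$, the expectation of $S_j^\sigma-\mu_j/2$ is $1-(u+v)/2$. The $y_j$ in this block sum to $Z(v)-Z(u)$. Hence (4) gives

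$$H(\boldsymbol y)\le\int_0^1(1-x)Z'(x)\,dx=\int_0^1Z=:a.$$

Next, let $x_t=\sum_{i:\mu_i>t}\mu_i$. Since $Y_{\boldsymbol y}(t)=Z_0(x_t)\ge Z(x_t)$, Fubini's theorem gives

$$\Gamma(\boldsymbol y)\ge\sqrt2\int\!\!\int_0^{x_t}Z^{1/2}Z'\,dx\,dt=\sqrt2\int_0^1\mu Z^{1/2}Z'\,dx=:e.$$

Put $h=H(\mathbf 1)$ and $\lambda=h/m$. We have $h=\int_0^1(1-x)/\mu(x)\,dx$ and $m=\int_0^1dx/\mu(x)$. Therefore $\int_0^1(1+\lambda-x)/\mu(x)\,dx=2h$. By the Cauchy–Schwarz inequality,

$$L(Z):=\int_0^1\sqrt{1+\lambda-x}\;Z^{1/4}(Z')^{1/2}\,dx\quad\text{satisfies}\quad L(Z)^4\le2h^2e^2.\tag{5}$$

We claim that

$$L(Z)^4\ge\frac{8\lambda a^3}{27\gamma^3}.\tag{6}$$

First consider $Z(x)=(x-1+r)^+$ with $0<r\le1$. Then $a=r^2/2$ and $L(Z)=r^{7/4}I(\lambda/r)$, so (6) follows from (1). By homogeneity, it also holds for positive multiples of these functions. Our $Z$ is a convex combination of such multiples, each with integral $a$. Since $(u,v)\mapsto u^{1/4}v^{1/2}$ is concave, so is $L$, and (6) follows.

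Finally, the arithmetic–geometric mean inequality, (5), and (6) give

$$(h+e)^3\ge\frac{27}4he^2\ge\frac{27L(Z)^4}{8\lambda m}\ge\frac{a^3}{\gamma^3m}.$$

Thus $H(\boldsymbol y)\le a\le\gamma m^{1/3}(h+e)$, as required. ∎

**Theorem 2.** *In the gamma model, there is a randomized size-oblivious policy with performance guarantee $\gamma m^{1/3}+O(m^{5/18})$.*

*Proof.* For a distribution $p$ on the orders of the classes, let

$$f(p,\boldsymbol y)=\mathbf E_{\sigma\sim p}\Big[\sum_jy_j(S_j^\sigma-\mu_j/2)\Big]-\gamma m^{1/3}\Gamma(\boldsymbol y).$$

This function is continuous, affine in $p$ on a compact simplex, and concave in $\boldsymbol y\ge\mathbf 0$. Under these conditions, Sion's minimax theorem [9] states that $\min_p\sup_{\boldsymbol y}f=\sup_{\boldsymbol y}\min_pf$. By (4) and Lemma 5, this value is at most $\gamma m^{1/3}H(\mathbf 1)$. Together with Lemmas 1 and 2, we obtain a distribution $p$, depending only on the prior means, such that

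$$\mathbf E_{\sigma\sim p}\Big[\sum_j(n_j-1)(S_j^\sigma-\mu_j/2)\Big]\le\gamma m^{1/3}\,\mathrm{OPT}\qquad\text{for every }\boldsymbol n.\tag{7}$$

Draw $\sigma$ from $p$ and fix $\delta\in(0,1]$. Set

$$g_j=\min\{x:W(x)\ge\delta S_j^\sigma\},\qquad\kappa_j=\min\{\mu_j,g_j\}.$$

Run discounted ℓ-SEPT with these keys, breaking ties by $\sigma$.

If $\kappa_i\le x$, then $\mu_i\le x$ or $S_i^\sigma\le W(x)/\delta$. The classes of the second kind form a prefix of $\sigma$ with total prior mean at most $W(x)/\delta$. So Lemma 4 applies with $\beta=1+1/\delta$.

Suppose that $J_i$ follows $J_j$ in $\sigma$ but is opened before it. Then $\kappa_i<\kappa_j\le g_j\le g_i$, and hence $\mu_i<g_j$. The classes with $\mu_i<g_j$ have total prior mean less than $\delta S_j^\sigma$. Consequently,

$$d_j\le S_j^\sigma-\mu_j+\delta S_j^\sigma\le(1+\delta)(S_j^\sigma-\mu_j/2).$$

By (7) and Lemma 4, the policy has guarantee

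$$(1+\delta)\gamma m^{1/3}+9+(1+1/\delta)(2+8\sqrt K)+2\sqrt{m/K}.$$

Take $\delta=m^{-1/18}$ and $K=m^{4/9}$. ∎

### 3.3 Arbitrary Priors

Lemma 4 uses the fact that, in the gamma model, one observation already locates the scale of $T_j$. In the general model, information may arrive after any number of jobs. We therefore let the priority number of a class grow gradually. The policy *Smallest Sum of Squares* (SSQ) is the priority policy with

$$\pi_{ik}=\mu_{i1}^2+\dots+\mu_{ik}^2.$$

**Theorem 3.** *In the general model, SSQ has performance guarantee $1+9(m/2)^{1/3}$.*

*Proof.* In this proof, let $Q(u)=\sum_{(j,l)}\mathbf{Pr}[\pi_{jl}\ge u]$. The numbers $\pi_{jl}$ are nondecreasing in $l$. Thus (2), (3), and independence give

$$\mathbf E[\Pi]\le\mathrm{OPT}+\sum_{(i,k)}\mathbf E[\mu_{ik}Q(\pi_{ik})].\tag{8}$$

*Step 1: a bound on $Q$.* If $\pi_{jl}\ge u$ and $V_{jl}\le rn_j$, then $\max_{k\le l}\mu_{jk}\ge u/(rn_j)$. By Doob's maximal inequality, this has probability at most $\mu_jrn_j/u$. Hence

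$$Q(u)\le A(r)+Dr/u\qquad(u,r>0).$$

In particular, $Q(u)>q$ implies $A(uq/(3D))>2q/3$. Writing $|\cdot|$ for Lebesgue measure and using Lemmas 1 and 3, we obtain

$$\int Q^3=\int3q^2\,|\{Q>q\}|\,dq\le9D\int q\,|\{A>2q/3\}|\,dq=\frac{81}8D\|A\|^2\le\frac{81}2\mathrm{OPT}^2.$$

*Step 2: splitting the cost.* Fix $z>0$ and let $R(u)=z\int_0^uQ$. This function increases strictly until it reaches its supremum. Define $G(r)=Q(R^{-1}(r))$ for $0<r<\sup R$, and $G(r)=0$ otherwise. Then $\|G\|^2=z\int Q^3$, and $G(r)\ge Q(u)$ whenever $r<R(u)$. Therefore

$$\mu_{ik}Q(\pi_{ik})\le\int_0^{\mu_{ik}}G+\big(\mu_{ik}-R(\pi_{ik})\big)^+Q(\pi_{ik}).\tag{9}$$

Summed over all jobs, the first terms on the right have expectation $\int BG\le9\sqrt z\,\mathrm{OPT}^{3/2}$.

*Step 3: the remaining terms.* Define $\psi$ by $\psi(0)=0$ and

$$\psi'(x)=\begin{cases}4/27,&x\le3/2,\\(x-1)/x^3,&x\ge3/2.\end{cases}$$

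This function is concave, $\psi'(x)\ge(x-1)^+/x^3$, and $\psi(\infty)=2/3$.

Fix a class $J_i$. Write $R_k=R(\pi_{ik})>0$ and $R_0=0$, and read $\mu_{i1}/R_0$ as $\infty$. Since $Q$ is nonincreasing, $R_k-R_{k-1}\ge z\mu_{ik}^2Q(\pi_{ik})$. If $\mu_{ik}>0$, the substitution $x=\mu_{ik}/r$ yields

$$z(\mu_{ik}-R_k)^+Q(\pi_{ik})\le\int_{R_{k-1}}^{R_k}\frac{(\mu_{ik}-r)^+}{\mu_{ik}^2}\,dr\le\psi\Big(\frac{\mu_{ik}}{R_{k-1}}\Big)-\psi\Big(\frac{\mu_{ik}}{R_k}\Big).$$

If $\mu_{ik}=0$, the two outer expressions vanish.

The value $R_k$ is determined by $X_{i1},\dots,X_{i,k-1}$. The martingale property and Jensen's inequality therefore give

$$\mathbf E[\psi(\mu_{i,k+1}/R_k)]\le\mathbf E[\psi(\mu_{ik}/R_k)].$$

By telescoping, the last terms of (9) contribute at most $2/(3z)$ per class in expectation. Hence the sum in (8) is at most $9\sqrt z\,\mathrm{OPT}^{3/2}+2m/(3z)$. For $z=(4m/27)^{2/3}/\mathrm{OPT}$, this equals $9(m/2)^{1/3}\,\mathrm{OPT}$. ∎

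## 4 Tightness of the Performance Guarantees

All instances in this section belong to the gamma model. We first show that Lemma 1 becomes exact for very flat priors. The idea of letting the shape tend to 1 and deciding after one observation comes from Lemma 4 of [6].

**Lemma 6.** *Let $\mu_1,\dots,\mu_m>0$ and $0<\varepsilon<1$. With the priors $\omega_i=\varepsilon\mu_i$ and $\alpha_i=1+\varepsilon$,*

$$\mathrm{OPT}\le\Lambda(\boldsymbol n)+2\sqrt\varepsilon\sum_{i\ne j}n_in_j\mu_i.$$

*Proof.* Open the classes in nondecreasing order of $\mu_i/n_i$. After the first job of $J_i$, finish the class immediately if $\mu_{i2}\le\sqrt\varepsilon\,\mu_i$. Otherwise *postpone* its remaining jobs until this pass through the classes has ended.

We have $\mu_{i2}=(\omega_i+X_{i1})/\alpha_i$ and $\mathbf{Pr}[\omega_i+X_{i1}>x]=(\omega_i/x)^{\alpha_i}$ for $x\ge\omega_i$. So a class is postponed with probability $(\sqrt\varepsilon/(1+\varepsilon))^{1+\varepsilon}\le\sqrt\varepsilon$.

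In (2), the within-class cost and the terms with $k=1$ and $J_i$ opened before $J_j$ sum to $\Lambda(\boldsymbol n)$. In any other term, $(i,k)\preceq(j,l)$ requires one of two events.

- Class $J_j$ is postponed. By independence, this contributes at most $\sqrt\varepsilon\,\mu_i$.
- We have $k\ge2$ and $J_i$ is not postponed. Since $\mathbf E[\mu_{ik}\mid X_{i1}]=\mu_{i2}$, this also contributes at most $\sqrt\varepsilon\,\mu_i$.

Summing over the pairs of jobs proves the lemma. ∎

### 4.1 Lower Bound for Deterministic Priority Policies

We begin with the simpler case, in which the opening order is known in advance.

**Theorem 4.** *In the gamma model, every performance guarantee of a deterministic priority policy is at least $(1-o(1))(m/3)^{1/3}$, even when all priors are identical.*

*Proof.* Use the priors of Lemma 6 with all $\mu_i=1$. The policy opens the classes in an order determined by the priors alone. Let $u=\lfloor(3m^2)^{1/3}\rfloor$. Give the last $u$ classes in this order the sizes $1,2,\dots,u$, and give every other class one job. Then

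$$\mathbf E[\Pi]\ge(m-u)\frac{u^2}2,\qquad\Lambda(\boldsymbol n)=\frac{m^2}2+\frac{u^3}3+O(u^2+m)=\Big(\frac32+o(1)\Big)m^2.$$

Neither expression depends on $\varepsilon$. Apply Lemma 6 and let $\varepsilon\downarrow0$. ∎

### 4.2 Lower Bound for All Size-Oblivious Policies

A general policy may randomize its opening order or adapt it to its observations. As in Yao's principle [12], we therefore draw the sizes at random.

**Lemma 7.** *Fix the priors. Let $n_1,\dots,n_m\ge1$ be independent bounded random integers, independent of the processing times and of the policy's random choices. If $\mathbf E[n_j]\ge q\mu_j$ for all $j$, then every size-oblivious policy has expected cost at least $q\sum_{i<j}\mu_i\mu_j$.*

*Proof.* Up to and including the decision to open $J_j$, the run does not depend on $n_j$. So the event $F_{ij}$ that $J_i$ is opened before $J_j$ is independent of $n_j$. By (2), the expected cost is at least $\sum_{i\ne j}\mu_i\,\mathbf E[n_j]\,\mathbf{Pr}[F_{ij}]$. Now use $\mathbf{Pr}[F_{ij}]+\mathbf{Pr}[F_{ji}]=1$. ∎

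To obtain the sharp constant, we choose unequal prior means that follow the equality case of (5). Classes with smaller means hide larger numbers of jobs, but with smaller probability.

**Theorem 5.** *In the gamma model, every performance guarantee of a size-oblivious policy, randomized or not, is at least $(\gamma-o(1))m^{1/3}$.*

*Proof.* Let $\lambda$ attain the maximum in (1), and fix $\eta>0$. On $[0,1]$, define

$$s(x)=\sqrt{x+\eta},\qquad\varphi(x)=\frac{\sqrt{1+\lambda-x}}{(x+\eta)^{1/4}}.$$

Both functions are positive and continuous, and $\varphi$ is decreasing. Put

$$c=\int_0^1\frac{dx}{\varphi(x)},\qquad h=\int_0^1\frac{1-x}{\varphi(x)}\,dx,\qquad I_\eta=\int_0^1\varphi(x)s(x)\,dx.$$

Then $h+\lambda c=I_\eta$, and $I_\eta\to I(\lambda)$ as $\eta\downarrow0$.

*The instance.* Define $x_i$ by $\int_0^{x_i}dx/\varphi=ci/m$. Set $\mu_i=\varphi(x_i)$ and use the priors of Lemma 6. As $m\to\infty$, the empirical distribution of the points $x_i$ converges to the distribution with density $1/(c\varphi)$. We use this to evaluate the sums below.

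Let $a,b>0$ be constants to be chosen, and put

$$\nu_i=\lceil am^{2/3}s(x_i)\rceil,\qquad p_i=\frac{bm^{1/3}\mu_i}{\nu_i}.$$

Uniformly in $i$, we have $p_i=O(m^{-1/3})$, so $p_i\le1$ for large $m$. Independently for each $i$, make $J_i$ *large*, with $n_i=\nu_i$, with probability $p_i$. Otherwise set $n_i=1$.

*The cost of the policy.* Since $\mathbf E[n_i]\ge bm^{1/3}\mu_i$ and $\sum_i\mu_i\sim m/c$, Lemma 7 bounds the expected cost from below by

$$\frac{m^2}{c^2}\Big(\frac b2-o(1)\Big)m^{1/3}.\tag{10}$$

*The cost of the optimum.* We bound $\mathbf E[\Lambda(\boldsymbol n)]$ in four parts. The expected within-class cost is

$$\frac12\sum_ip_i\nu_i^2\mu_i+O(m^{4/3})\sim\frac{m^2}{c^2}\cdot\frac{abc}2I_\eta.$$

Pairs with no large class contribute at most

$$\sum_{i<j}\mu_j\sim\frac{m^2}{c^2}\,h.$$

A pair with exactly one large class contributes at most $\max\varphi$. Such pairs therefore contribute $O(m^{5/3})$ in expectation. Pairs of large classes contribute at most

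$$\sum_{i<j}p_ip_j\nu_i\mu_j\sim\frac{m^2}{c^2}\cdot\frac{b^2}a\int_0^1\frac{x\varphi(x)}{s(x)}\,dx\le\frac{m^2}{c^2}\cdot\frac{b^2}aI_\eta,$$

where we used $x\le s(x)^2$.

Choose $b=(2h^2/(cI_\eta^2))^{1/3}$ and $a=\sqrt{2b/c}$. Then $abcI_\eta/2=b^2I_\eta/a=h$, and so

$$\mathbf E[\Lambda(\boldsymbol n)]\le\frac{m^2}{c^2}\,(3h+o(1)).\tag{11}$$

*Comparison.* Suppose that a size-oblivious policy has guarantee $\rho$. Average $\mathbf E[\Pi]\le\rho\,\mathrm{OPT}$ over the finitely many values of $\boldsymbol n$. The bounds (10) and (11) depend neither on the policy nor on $\varepsilon$. Applying Lemma 6 and letting $\varepsilon\downarrow0$ for fixed $m$ gives $\rho\ge(b/(6h)-o(1))m^{1/3}$.

Since $4\lambda hc\le(h+\lambda c)^2=I_\eta^2$,

$$\Big(\frac b{6h}\Big)^3=\frac1{108\,hc\,I_\eta^2}\ge\frac\lambda{27\,I_\eta^4}.$$

The right side tends to $\gamma^3$ as $\eta\downarrow0$, which proves the theorem. ∎

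## 5 Concluding Remarks

Without using the class sizes, the guarantee $m$ announced in [6] can be reduced to order $m^{1/3}$, and no further. In the gamma model, the optimal leading constant is $\gamma$ for all size-oblivious policies and $3^{-1/3}$ for deterministic priority policies.

These results are asymptotic and do not determine the best size-oblivious guarantee for two classes. The opening distribution in Theorem 2 comes from a minimax argument, and we have not studied the time needed to compute it. In the general model, the optimal guarantee lies between $(\gamma-o(1))m^{1/3}$ and $1+9(m/2)^{1/3}$. It remains open whether other priors force a constant larger than $\gamma$.
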